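# Consistent approximations for the optimal design of beams with or without a slope bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kirjner-Neto and Polak proved that Euler discretizations of fixed beam design problems with continuum constraints are consistent approximations when the slope of the depth is bounded by a finite number $\gamma$. We remove this hypothesis. For continuously differentiable cost and constraint integrands and depths between positive bounds, relaxing the constraints by a constant times the mesh size gives epi-convergence in $L_2$ for every $\gamma\in[0,\infty]$. No constraint qualification is needed, the constant is independent of $\gamma$, and the order is best possible for this scheme. We compute the exact hypo-limit of the discrete optimality functions and obtain consistency relative to it. For $\gamma=\infty$ this limit can have more zeros than the classical optimality function, but it has the same zeros for stress and deflection constraints. For minimum weight design under these constraints, without self-weight, discrete global minimizers accumulate strongly at optimal designs even when $\gamma=\infty$.

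**Keywords**

Optimal design, consistent approximations, slope constraints, optimality functions, discrepancy

## 1 INTRODUCTION

Convergence proofs in optimal design often rely on a bound on the slope of the design, which makes the admissible set compact. Kirjner-Neto and Polak (1994) use such a bound, $\gamma$, to apply the theory of Polak (1993) to Euler-Bernoulli beams. They relax the constraints by $\Delta^{1/2}$, where $\Delta$ is the mesh size, and their estimate (3.12) gives feasibility once $(1+\gamma)\Delta^{1/2}$ is small. The guarantee therefore deteriorates as $\gamma$ grows, and it does not cover stepped beams.

Consistent approximations have since been developed for switched systems (Vasudevan et al. (2012)) and for finite-dimensional composite problems (Royset (2023)). The closest work we know without a slope bound is Deckelnick, Hinze and Jordan (2015). It gives error estimates for a simply supported plate with a deflection constraint, under a Slater condition, after the substitution $w=h^{-3}$ of Sprekels and Tiba (1999) has made the problem convex. First order approximations of measurable controls appear in Sandberg (2008), Sager, Bock and Diehl (2012), and Kirches, Lenders and Manns (2020). Those constructions are not designed to preserve a slope bound.

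In this paper we keep the problem class and the discretization of Kirjner-Neto and Polak, and allow every $\gamma\in[0,\infty]$. Section 3 establishes two results, with no convexity and no constraint qualification.

* A relaxation $C_0\Delta$ gives epi-convergence. If the original problem is feasible, it also gives feasibility on every mesh with at least two cells. The constant $C_0$ is independent of $\gamma$ (Theorem 3.7). The proof combines a selection theorem of Bárány and Grinberg (1981) with a way of sampling a Lipschitz function that preserves its slope bound.
* The discrete optimality functions hypo-converge to an explicit function $\theta^*$ (Theorem 3.8). It is the smallest function for which consistency holds, and it equals the classical optimality function when $\gamma<\infty$.

Section 4 treats constraints that are monotone in the depth, such as bounds on stress and deflection. Section 5 shows by examples that our orders are sharp and that $\theta^*$ cannot in general be replaced by the classical function.

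## 2 CONSISTENT APPROXIMATIONS

Let $H_{ad}\subset L_2[0,L]$ be closed, and let $H_{ad,N}\subset H_{ad}$ be finite-dimensional sets. Given $Z\subset H_{ad}$ and $Z_N\subset H_{ad,N}$, consider

$$\mathbf P\quad\min_{h\in Z}f(h),\qquad\qquad \mathbf P_N\quad\min_{h\in Z_N}f_N(h).\tag{2.1}$$

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence in $L_2$. In hypotheses, $N$ may run through any infinite set of integers. The following notions are from Attouch (1984) and Polak (1993).

**Definition 2.1.** The $\mathbf P_N$ *epi-converge* to $\mathbf P$ if (a) each $h\in Z$ is the limit of a sequence $h_N\in Z_N$ with $\limsup f_N(h_N)\le f(h)$, and (b) $Z_N\ni h_N\to h$ implies $h\in Z$ and $\liminf f_N(h_N)\ge f(h)$. $\square$

**Definition 2.2.** An *optimality function* for $\mathbf P$ is a nonpositive, upper semicontinuous function on $H_{ad}$ that vanishes at all local minimizers. The definition for $\mathbf P_N$ is the same, on $H_{ad,N}$. $\square$

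**Definition 2.3.** Given optimality functions $\vartheta$ and $\theta_N$, the pairs $(\mathbf P_N,\theta_N)$ are *consistent approximations* to $(\mathbf P,\vartheta)$ if the $\mathbf P_N$ epi-converge to $\mathbf P$, and $H_{ad,N}\ni h_N\to h$ implies $\limsup\theta_N(h_N)\le\vartheta(h)$. $\square$

Under consistency, limits of discrete global minimizers are global minimizers, and limits of sequences with $\theta_N(h_N)\to0$ are zeros of $\vartheta$. The smaller $\vartheta$ is, the stronger the second conclusion.

## 3 CONSISTENT APPROXIMATIONS FOR A FIXED BEAM WITH ANY SLOPE BOUND

**Beam model.** Let $I=[0,L]$, $J=[\alpha,\beta]$ with $0<\alpha<\beta$, and $W=\beta-\alpha$. For $\gamma<\infty$, $H_{ad}$ consists of the $\gamma$-Lipschitz depth functions $h:I\to J$. For $\gamma=\infty$ it consists of all measurable $h:I\to J$. In both cases it is closed and convex in $L_2$.

The beam has width $b$, modulus of elasticity $E$, and load density $m-Kh$, with $K\ge0$. The depth enters its equations only through $a(h)$, where $a(t)=(t,t^{-3})$. Let $U=J\times[\beta^{-3},\alpha^{-3}]$ and $e(x)=(x,1)^T$. For measurable $u=(u_1,u_2):I\to U$, put

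$$S(x)=\int_x^L(m-Ku_1),\qquad M_c(x)=\int_x^LS,\tag{3.1a}$$

$$A=\int_0^Lee^Tu_2,\qquad g=-A^{-1}\int_0^LeM_cu_2,\tag{3.1b}$$

$$M=M_c+g^Te,\qquad V=S-g_1,\qquad y(x)=\frac{12}{Eb}\int_0^x\Big(\int_0^sMu_2\Big)ds.\tag{3.1c}$$

Write $z[u]=(M,V,y)$. The state $z(h,\cdot)=z[a(h)]$ consists of the bending moment, shear force and deflection of the fixed beam.

The map $u\mapsto z[u]$ is built from bounded multilinear maps and the inversion of a uniformly positive definite matrix. It is therefore smooth from $L_\infty$ to $C(I)$. We denote directional derivatives by $Dz[u;\dot u]$ and $Dz(h,x;d)$.

**Problem formulation.** Let $\phi^j(t,z,x)$, $0\le j\le q$, be defined on $J\times\mathbb R^3\times I$. Problem $\mathbf P(\varepsilon)$ is to minimize

$$f(h)=\int_0^L\phi^0(h(x),z(h,x),x)\,dx\tag{3.2a}$$

over $h\in H_{ad}$, subject to

$$\phi^j(h(x),z(h,x),x)\le(1+\varepsilon)r^j(x)\quad\text{for a.e. }x,\quad 1\le j\le q.\tag{3.2b}$$

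Its infimum is $\operatorname{val}(\varepsilon)$, with $\inf\emptyset=\infty$. We put $\mathbf P=\mathbf P(0)$ and call its feasible set $Z$. The following is assumed throughout.

**Assumption 3.1.** The function $m$ has bounded variation, the $\phi^j$ are continuously differentiable, and the $r^j$ are Lipschitz continuous and positive on $I$. $\square$

Constants $C,C_0$ depend only on $E,b,L,K,\alpha,\beta,m,\phi^j,r^j$, unless stated otherwise. **They never depend on $\gamma$ or $N$.**

For $1\le j\le q$, let $G^j=\phi^j-r^j$. We write $G^j_h(x,t)$, $\partial_tG^j_h(x,t)$ and $\partial_zG^j_h(x,t)$ for $G^j$ and its partial derivatives at $(t,z(h,x),x)$, and put $G_h=\max_jG^j_h$. For $h,h'\in H_{ad}$, define

$$\ell_{h,h'}(x,t,t')=\max_j\big\{G^j_h(x,t)+\partial_tG^j_h(x,t)(t'-t)+\partial_zG^j_h(x,t)\,Dz(h,x;h'-h)\big\}.\tag{3.3}$$

This function is continuous on $I\times J^2$ and convex in $t'$. Put

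$$\psi(h)=\operatorname*{ess\,sup}_xG_h(x,h(x)),\qquad\Psi(h,h')=\operatorname*{ess\,sup}_x\ell_{h,h'}(x,h(x),h'(x)),\tag{3.4a}$$

$$\theta(h)=\inf_{h'\in H_{ad}}\Big\{\tfrac12\|h'-h\|_2^2+\max\{Df(h;h'-h),\Psi(h,h')\}\Big\}-\psi(h)_+.\tag{3.4b}$$

This is the classical function (3.7) of Kirjner-Neto and Polak, written with $r^j$ included in the linearized constraints and the quadratic term outside the maximum.

Taking $h'=h$ gives $\theta\le0$. By convexity in $h'$, we have $\theta(h)<0$ exactly when the maximum in (3.4b) is less than $\psi(h)_+$ for some $h'$. Thus the feasible zeros of $\theta$ are the Fritz John points of $\mathbf P$. They include all local minimizers, because as $s\downarrow0$,

$$\psi(h+s(h'-h))\le(1-s)\psi(h)+s\Psi(h,h')+o(s).\tag{3.5}$$

When $\gamma=\infty$, a design close to $h$ in $L_2$ can take arbitrary depths on a small set, and the constraints there restrict the state. To account for this, for $p\ge\psi(h)_+$ define

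$$\Sigma_p=\{(x,t)\in I\times J\mid G_h(x,t)\le p\},\qquad\Lambda_p(h,h')=\max_{(x,t)\in\Sigma_p}\ \min_{t'\in J}\ell_{h,h'}(x,t,t'),\tag{3.6a}$$

$$\Theta_p(h)=\inf_{h'\in H_{ad}}\Big\{\tfrac12\|h'-h\|_2^2+\max\{Df(h;h'-h),\Psi(h,h'),\Lambda_p(h,h')\}\Big\}-p,\tag{3.6b}$$

$$\theta^*(h)=\max_{p\ge\psi(h)_+}\Theta_p(h)\quad\text{if }\gamma=\infty,\qquad\qquad\theta^*=\theta\quad\text{if }\gamma<\infty.\tag{3.6c}$$

The sets $\Sigma_p$ are nonempty and compact, and $\Lambda_p$ is nondecreasing and right continuous in $p$. Hence $\Theta_p(h)$ is upper semicontinuous in $p$. It tends to $-\infty$ as $p\to\infty$, so the maximum in (3.6c) is attained. The choices $p=\psi(h)_+$ and $h'=h$ show, respectively, the two inequalities

$$\theta\le\theta^*\le0.\tag{3.7}$$

**Discretization.** For $N\ge2$, let $\Delta=L/N$, $x_k=k\Delta$ and $I_k=[x_k,x_{k+1})$. Let $H_N$ be the space of continuous functions that are affine on each $I_k$, and let $H_{ad,N}=H_N\cap H_{ad}$.

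Euler's method and the rectangle rule replace $\int_0^{x_n}$ by $\Delta\sum_{k=0}^{n-1}$ in (3.1b,c), and $\int_{x_n}^L$ by $\Delta\sum_{k=n+1}^N$ in (3.1a). For a mesh function $v=(v_k)_{k=0}^N$ with values in $U$, this defines nodal states $z_N[v]_k$. For $h\in H_{ad,N}$, put $z_N(h)=z_N[(a(h(x_k)))_k]$.

We compare a mesh function $v$ with an integrable function $u$ by the discrepancy

$$\rho_N(v,u)=\max_{0\le n\le N}\Big|\Delta\sum_{k<n}v_k-\int_0^{x_n}u\Big|.$$

**Lemma 3.2.** Let $u,v$ take values in $U$, and let the directions $\dot u,\dot v$ be bounded by $C$. Then $z[u]$ and $Dz[u;\dot u]$ are uniformly bounded and uniformly Lipschitz in $x$, and

$$\max_k|z_N[v]_k-z[u](x_k)|\le C\big(\Delta+\rho_N(v,u)\big),\tag{3.8a}$$

$$\max_k|Dz_N[v;\dot v]_k-Dz[u;\dot u](x_k)|\le C\big(\Delta+\rho_N(v,u)+\rho_N(\dot v,\dot u)\big).\tag{3.8b}$$

*Proof.* The matrices $\Delta\sum_{k<N}e(x_k)e(x_k)^T$ are positive definite for $N\ge2$ and have a positive definite limit. Thus $A$ and its discrete counterpart have uniformly bounded inverses. The boundedness and Lipschitz assertions now follow from (3.1).

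Let $w$ be bounded and Lipschitz, and suppose $|w_k-w(x_k)|\le\delta$. Then

$$\Delta\sum_{k<n}w_kv_k-\int_0^{x_n}wu=\sum_{k<n}w(x_k)\Big(\Delta v_k-\int_{I_k}u\Big)+O(\delta+\Delta).$$

By summation by parts, this is $O(\delta+\Delta+\rho_N(v,u))$. The same holds for backward sums, which differ by $O(\Delta)$ from differences of forward sums.

Each integrand in (3.1), and in its directional derivative, is a sum of terms with two factors. One factor is a fixed or previously computed Lipschitz function, and the other is one of $1,m,u_i,\dot u_i$. The discrepancy between $m$ and its nodal values is at most $\Delta\operatorname{Var}m$. Applying the estimate to the integrals in order proves (3.8). $\square$

**Approximating problems.** Let $0\le\varepsilon_N\to0$. For $h\in H_{ad,N}$, put

$$\phi^j_{N,k}(h)=\phi^j(h(x_k),z_N(h)_k,x_k),\qquad G^j_{N,k}(h)=\phi^j_{N,k}(h)-(1+\varepsilon_N)r^j(x_k).$$

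With maxima over $1\le j\le q$ and $0\le k\le N$, the approximating problem is

$$\mathbf P_N\qquad\min_{h\in H_{ad,N}}\Big\{f_N(h)=\Delta\sum_{k<N}\phi^0_{N,k}(h)\ \Big|\ \psi_N(h)=\max_{j,k}G^j_{N,k}(h)\le0\Big\}.\tag{3.9}$$

Its feasible set is $Z_N$. Its optimal value, with $\varepsilon$ in place of $\varepsilon_N$, is $\operatorname{val}_N(\varepsilon)$. Let

$$\Psi_N(h,h')=\max_{j,k}\{G^j_{N,k}(h)+DG^j_{N,k}(h;h'-h)\},$$

and define $\theta_N$ by (3.4b), using $H_{ad,N},f_N,\Psi_N,\psi_N$. The infimum is over a compact set, so it is attained and $\theta_N$ is continuous. The argument at (3.5) shows that $\theta_N$ is an optimality function for $\mathbf P_N$.

For $v\in H_N$, let $\bar v$ be the step function equal to $v(x_k)$ on $I_k$. For uniformly bounded $v_N\in H_N$, the sequences $v_N$ and $\bar v_N$ have the same weak limits, since their primitives differ by $O(\Delta)$. They also have the same strong limits. To see this, apply the elementary inequalities

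$$\tfrac14\|\bar v\|_2^2\le\|v\|_2^2\le\|\bar v\|_2^2+\Delta\,v(L)^2$$

to $v_N$ minus the interpolant of a continuous function close to the limit.

**Lemma 3.3.** Suppose $h_N,h_N'\in H_{ad,N}$, $h_N\to h$ and $h_N'\rightharpoonup h'$. Then $f_N(h_N)\to f(h)$ and $Df_N(h_N;h_N'-h_N)\to Df(h;h'-h)$. Moreover,

$$\psi_N(h_N)=\max_kG_h(x_k,h_N(x_k))+o(1),\tag{3.10a}$$

$$\Psi_N(h_N,h_N')=\max_k\ell_{h,h'}(x_k,h_N(x_k),h'_N(x_k))+o(1),\tag{3.10b}$$

$$\liminf\psi_N(h_N)\ge\psi(h),\qquad\liminf\Psi_N(h_N,h_N')\ge\Psi(h,h').\tag{3.10c}$$

*Proof.* We have $a(\bar h_N)\to a(h)$ and $Da(\bar h_N)(\bar h_N'-\bar h_N)\rightharpoonup Da(h)(h'-h)$. The primitives of these bounded functions converge uniformly, so the discrepancies in (3.8) tend to zero. The states and their derivatives therefore converge uniformly at the nodes. This gives (3.10a,b).

The step functions with values $\phi^j_{N,k}(h_N)$ converge strongly to their continuous counterparts. Those with values $D\phi^j_{N,k}(h_N;h_N'-h_N)$ converge weakly, since they are affine in $\bar h_N'$ with bounded, strongly convergent coefficients. For $j=0$, integrate. For $j\ge1$, weak lower semicontinuity of the essential supremum gives (3.10c). $\square$

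**Consistency of approximations.** The usual interpolation error grows with $\gamma$, and averaging can violate nonconvex constraints. We instead choose each nodal value among the values that $h$ takes nearby. We need the following known result, whose short proof we recall.

**Lemma 3.4** [Bárány and Grinberg (1981)]. Let $Y_1,\dots,Y_n\subset\mathbb R^d$ lie in the ball of radius $\varrho$ about $0$, with $0\in\operatorname{conv}Y_i$ for all $i$. Then there are $w_i\in Y_i$ such that $|w_1+\dots+w_k|\le2d\varrho$ for all $k\le n$.

*Proof.* We may assume the sets are finite. At stage $k$ we construct probability measures on $Y_1,\dots,Y_k$ whose means sum to zero, all but at most $d$ of them being point masses.

To do so, append a measure of mean zero on $Y_k$ to the preceding family. Then pass to a vertex of the polytope of families with no larger supports and with means summing to zero. This polytope is defined by nonnegativity and $k+d$ equations. A vertex therefore has at most $k+d$ positive weights, as required.

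Choose the $w_i$ in the final supports. Supports never grow, so $w_i$ equals the corresponding mean at stage $k$ for all but at most $d$ indices $i\le k$. $\square$

We apply this lemma together with a standard fact: the mean of a bounded measurable $\mathbb R^d$-valued function lies in the convex hull of its values on any set of full measure.

Let $0<\gamma<\infty$ and $\kappa=\gamma\Delta$. Extend $h\in H_{ad}$ to $\mathbb R$ by its end values. Call $\xi$ a *cut point* if

$$|h(t)-h(s)|\le\kappa\quad\text{for all }s\in[\xi-\Delta,\xi],\ t\in[\xi,\xi+\Delta].\tag{3.11}$$

At a cut point, a sampling grid of spacing $\Delta$ can be shifted arbitrarily without violating the slope bound.

**Lemma 3.5.** If $0<\kappa<W$, then every closed interval of length $6W/\gamma$ contains a cut point.

*Proof.* Call $\xi$ *rising* if $h(t)-h(s)>\kappa$ for some $s,t$ as in (3.11), and *falling* if $h(s')-h(t')>\kappa$ for some such $s',t'$. No point is both, since $(h(t)-h(t'))+(h(s')-h(s))\le2\kappa$. Both properties are open. An interval $B$ without cut points is therefore entirely rising or entirely falling. Replacing $h$ by $-h$ if necessary, assume it is rising.

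We first show that

$$h(\xi)-h(\xi')\le\kappa/2\quad\text{whenever }\xi\le\xi'\text{ in }B.\tag{3.12}$$

By moving $\xi$ to the right, we may assume that it maximizes $h$ on $[\xi,\xi']$. As $\xi$ is rising, there are $s,t$ as in (3.11) with $h(t)>h(s)+\kappa\ge h(\xi)$. Hence $\xi'<t\le\xi+\Delta$, and

$$2(h(\xi)-h(\xi'))\le(h(\xi)-h(\xi'))+(h(t)-h(\xi'))\le\gamma(t-\xi)\le\kappa.$$

If $B$ has length $6W/\gamma$, it contains $n=\lfloor3W/\kappa\rfloor>2W/\kappa$ consecutive intervals of length $2\Delta$. Within each, $h$ rises by more than $\kappa$, because the midpoint is rising. Between successive rises it drops by at most $\kappa/2$, by (3.12). The oscillation of $h$ thus exceeds $n\kappa/2>W$, which is impossible. $\square$

Let $\pi_Nh$ denote the step function of cell averages of $h$.

**Lemma 3.6.** Let $F:I\times J\to\mathbb R^d$ be Lipschitz. For every $\gamma\in[0,\infty]$, $h\in H_{ad}$ and $N\ge2$, there are $s_0,\dots,s_N\in I$ such that

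$$|s_k-x_k|\le C\Delta,\qquad|h(s_{k+1})-h(s_k)|\le\gamma\Delta,\tag{3.13a}$$

$$\rho_N\big((F(s_k,h(s_k)))_k,\ F(\cdot,h(\cdot))\big)\le C\Delta.\tag{3.13b}$$

Here $C$ depends only on $L,W,d$ and bounds for $|F|$ and its Lipschitz constant. If $\gamma=\infty$, the $s_k$ can also be chosen outside a given null set and so that

$$\Delta\sum_{k<N}|h(s_k)-\pi_Nh(x_k)|\le\|h-\pi_Nh\|_1+C\Delta.\tag{3.13c}$$

*Proof.* For $\gamma=0$, take $s_k=x_k$.

Suppose $\gamma\Delta\ge W$, which includes $\gamma=\infty$. The slope condition is then automatic. Let $\Phi(s)=(F(s,h(s)),|h(s)-\pi_Nh(s)|)$. Let $Y_k$ consist of the vectors $\Delta\Phi(s)-\int_{I_k}\Phi$, for $s\in I_k$ outside the null set. Lemma 3.4, with $\varrho=C\Delta$, selects $s_0,\dots,s_{N-1}$ satisfying (3.13). Put $s_N=s_{N-1}$.

Now suppose $0<\gamma\Delta<W$. By Lemma 3.5, we can divide $[0,L)$ at cut points into blocks $B_i=[\xi_{i-1},\xi_i)$ of length at most $12W/\gamma$. All blocks except possibly the last can be given length at least $6W/\gamma>\Delta$. The variation of $h$ on each block is at most $12W$.

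Put $\Phi(s)=(1,F(s,h(s)))$. For an interval $B$ and a shift $\sigma\in[0,\Delta)$, let

$$R(B,\sigma)=\Delta\sum_{s\in B\cap(\sigma+\Delta\mathbb Z)}\Phi(s)-\int_B\Phi.$$

If $B$ lies in one block, then $|R(B,\sigma)|\le\Delta\operatorname{Var}(\Phi\mathbf 1_B)\le C\Delta$. The mean of $R(B_i,\sigma)$ over $\sigma$ is zero. Lemma 3.4 therefore gives shifts $\sigma_i$ for which all partial sums of the $R(B_i,\sigma_i)$ are bounded by $C\Delta$.

Let $s_0<\dots<s_n$ be the points of $\bigcup_i\big(B_i\cap(\sigma_i+\Delta\mathbb Z)\big)$. Adding the error on one incomplete block, we obtain

$$\Big|\Delta\sum_{s_k<x}\Phi(s_k)-\int_0^x\Phi\Big|\le C\Delta\quad\text{for all }x\in I.\tag{3.14}$$

Two consecutive points either are $\Delta$ apart, or lie on opposite sides of a cut point and within $\Delta$ of it. In both cases the slope condition holds.

The first component of (3.14), at $x=s_k$ and at $x=L$, gives $|k\Delta-s_k|\le C\Delta$ and $|n-N|\le C$. The other components, at $x=s_k$, then give the discrepancy bound up to index $\min\{n,N\}$. If $n>N$, discard the extra points. If $n<N$, repeat $s_n$, which changes the estimates by at most $C\Delta$. $\square$

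**Theorem 3.7 (Epi-convergence).** There is a constant $C_0$ such that the following hold for every $\gamma\in[0,\infty]$.

(a) For each $h\in H_{ad}$ there are $h_N\in H_{ad,N}$ with $h_N\to h$ such that, for all $N\ge2$ and all $j\ge1$ and $k$,

$$|f_N(h_N)-f(h)|\le C_0\Delta,\qquad G_h(x_k,h_N(x_k))\le\psi(h)+C_0\Delta,\tag{3.15a}$$

$$\frac{\phi^j_{N,k}(h_N)}{r^j(x_k)}\le\operatorname*{ess\,sup}_x\frac{\phi^j(h(x),z(h,x),x)}{r^j(x)}+C_0\Delta.\tag{3.15b}$$

In particular, $\operatorname{val}_N(\varepsilon+C_0\Delta)\le\operatorname{val}(\varepsilon)+C_0\Delta$ for all $\varepsilon\ge0$.

(b) If $\varepsilon_N\to0$ and $\varepsilon_N\ge C_0\Delta$ for all large $N$, then the $\mathbf P_N$ epi-converge to $\mathbf P$.

*Proof.* Apply Lemma 3.6 to $F(x,t)=(a(t),\phi^0(t,z(h,x),x))$. By Lemma 3.2, its bounds are independent of $h$ and $\gamma$. When $\gamma=\infty$, avoid the null set on which the essential suprema in (3.15) are exceeded. Define $h_N(x_k)=h(s_k)$. Then $h_N\in H_{ad,N}$ by (3.13a).

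By (3.8a) and (3.13), the points $(h_N(x_k),z_N(h_N)_k,x_k)$ and $(h_N(x_k),z(h,x_k),x_k)$ are both within $C\Delta$ of $(h(s_k),z(h,s_k),s_k)$. All three lie in a fixed compact convex set on which $\phi^0$, $G^j$ and $\phi^j/r^j$ are Lipschitz. Together with the last component of (3.13b), this proves (3.15).

For $\gamma<\infty$, (3.13a) gives $\|h_N-h\|_\infty\le C\gamma\Delta$. For $\gamma=\infty$, (3.13c) gives $\bar h_N\to h$ in $L_1$, hence in $L_2$ by boundedness. This proves (a).

Part (a) supplies the sequences required in Definition 2.1(a). Definition 2.1(b) follows from Lemma 3.3. $\square$

**Theorem 3.8.** Let $\gamma\in[0,\infty]$ and $\varepsilon_N\to0$.

(a) If $H_{ad,N}\ni h_N\to h$, then $\limsup\theta_N(h_N)\le\theta^*(h)$.

(b) Every $h\in H_{ad}$ is the limit of a sequence $h_N\in H_{ad,N}$ with $\theta_N(h_N)\to\theta^*(h)$.

(c) The function $\theta^*$ is an optimality function for $\mathbf P$.

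*Proof.* (a) If $\gamma<\infty$, then $h_N\to h$ uniformly. Given $h'\in H_{ad}$, let $h_N'$ be its interpolant. By Lemma 3.3, every term in the definition of $\theta_N(h_N)$, evaluated at $h_N'$, converges to its counterpart in (3.4b). Taking the infimum over $h'$ proves the claim.

Let $\gamma=\infty$ and $\eta_k=h_N(x_k)$. Pass to a subsequence that realizes the upper limit and on which $\psi_N(h_N)_+\to p$. Lemma 3.3 gives $p\ge\psi(h)_+$ and $(x_k,\eta_k)\in\Sigma_{p+o(1)}$, uniformly in $k$. Fix $h'\in H_{ad}$, and let $\omega$ be a concave modulus of continuity for $\ell=\ell_{h,h'}$.

Put $\delta_N=\Delta+\|\bar h_N-h\|_1^{1/2}$. Call $k<N$ *good* if $\Delta^{-1}\int_{I_k}|h-\eta_k|\le\delta_N$. The other cells have total length at most $\delta_N$. For good $k$, let $\eta_k'$ be the mean of $h'$ on $I_k$. Jensen's inequality, applied to $\ell$ and then to $\omega$, gives

$$\ell(x_k,\eta_k,\eta_k')\le\frac1\Delta\int_{I_k}\ell(x_k,\eta_k,h'(x))\,dx\le\Psi(h,h')+\omega(\Delta+\delta_N).$$

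For all other $k$, including $k=N$, let $\eta_k'$ minimize $\ell(x_k,\eta_k,\cdot)$ on $J$. The minimum is at most $\Lambda_p(h,h')+o(1)$, by right continuity in $p$.

The designs $h_N'$ with nodal values $\eta_k'$ converge to $h'$, because $\bar h_N'=\pi_Nh'$ on the good cells. By (3.10b),

$$\limsup\Psi_N(h_N,h_N')\le\max\{\Psi(h,h'),\Lambda_p(h,h')\}.$$

The other terms converge by Lemma 3.3. Since $h'$ is arbitrary, $\limsup\theta_N(h_N)\le\Theta_p(h)\le\theta^*(h)$.

(b) Let $\gamma=\infty$, and choose $p$ with $\Theta_p(h)=\theta^*(h)$. Let $(\xi_i,t_i)_{i\ge1}$ be dense in $\Sigma_p$. Start with the designs of Theorem 3.7(a). For $i\le n=\lfloor\sqrt N\rfloor$, choose distinct nodes within $n\Delta$ of the respective points $\xi_i$, and change the depths there to $t_i$. The modified designs $h_N$ still converge to $h$. By (3.15a) and (3.10a), $\limsup\psi_N(h_N)_+\le p$.

Let $h_N'$ attain the minimum defining $\theta_N(h_N)$. Pass to a subsequence that realizes $\liminf\theta_N(h_N)$ and on which $h_N'\rightharpoonup h'\in H_{ad}$. For each fixed $i$, (3.10b) gives

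$$\liminf\Psi_N(h_N,h_N')\ge\min_{t'\in J}\ell_{h,h'}(\xi_i,t_i,t').$$

By density, this lower limit is at least $\Lambda_p(h,h')$. Lemma 3.3 and weak lower semicontinuity of the norm now give $\liminf\theta_N(h_N)\ge\Theta_p(h)$. Together with (a), this proves (b).

For $\gamma<\infty$, use the interpolants of $h$. Then $\psi_N(h_N)\to\psi(h)$, and the same weak limit argument applies without $\Lambda_p$.

(c) By (3.7), $\theta^*$ is nonpositive and vanishes at local minimizers. Suppose $h^i\to h$ in $H_{ad}$. By (b), there are $N_i\uparrow\infty$ and $h_{N_i}\in H_{ad,N_i}$, within $1/i$ of $h^i$, with $\theta_{N_i}(h_{N_i})\ge\theta^*(h^i)-1/i$. Part (a) gives $\limsup\theta^*(h^i)\le\theta^*(h)$. $\square$

**Corollary 3.9.** Let $\gamma\in[0,\infty]$. If $\varepsilon_N\to0$ and $\varepsilon_N\ge C_0\Delta$ for all large $N$, then the pairs $(\mathbf P_N,\theta_N)$ are consistent approximations to $(\mathbf P,\theta^*)$. If they are also consistent approximations to $(\mathbf P,\vartheta)$, then $\vartheta\ge\theta^*$. $\square$

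The theorem of Kirjner-Neto and Polak is the case $\gamma<\infty$, $\varepsilon_N=\Delta^{1/2}$.

## 4 STRESS AND DEFLECTION CONSTRAINTS

**Assumption 4.1.** For each $j\ge1$, either $\phi^j$ is independent of $t$, or $\partial_t\phi^j(t,z,x)<0$ whenever $\phi^j(t,z,x)\ge r^j(x)$. $\square$

This holds for the normal stresses $\pm6M/(bt^2)$, the shear stresses $\pm3V/(2bt)$ and the deflections $\pm y$. Under the second alternative, $G^j(t,z,x)\ge0$ implies that $G^j(\cdot,z,x)$ is strictly decreasing on $[\alpha,t]$. Under either alternative, $(G^j)_+$ is nonincreasing in $t$.

**Theorem 4.2.** Under Assumption 4.1, $\theta^*$ and $\theta$ have the same zeros. Consequently, for every $\gamma\in[0,\infty]$, if $Z_N\ni h_N\to h$ and $\theta_N(h_N)\to0$, then $h$ is a Fritz John point of $\mathbf P$.

*Proof.* By (3.6c) and (3.7), it suffices to take $\gamma=\infty$, assume $\theta(h)<0$, and prove $\Theta_p(h)<0$ for each $p\ge p_0=\psi(h)_+$. Choose $h'$ and $c>0$ with

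$$\max\{Df(h;h'-h),\Psi(h,h')\}\le p_0-c.$$

Let $\zeta=Dz(h,\cdot\,;h'-h)$. On the compact set $\mathcal A=\{(j,x,t)\mid G_h^j(x,t)=p\}$, the function $\mu=(\beta-t)\partial_tG^j_h$ is nonpositive.

We claim that $\partial_zG_h^j\,\zeta\le-c$ at each point of $\mathcal A$ where $\mu=0$. At such a point, either $\phi^j$ is independent of $t$, or it depends on $t$ and $t=\beta$. Approach $x$ through points where neither essential supremum in (3.4a) is exceeded, and let $(\tau,\tau')$ be a limit of the corresponding values of $(h,h')$. Then

$$G_h^j(x,\tau)\le p_0,\qquad\ell_{h,h'}(x,\tau,\tau')\le p_0-c.$$

In the first case, the second inequality proves the claim. In the second case, strict monotonicity and the first inequality force $\tau=\beta$. Then $\partial_tG_h^j(x,\beta)(\tau'-\beta)\ge0$, and the second inequality again proves the claim.

By compactness, $\nu=R\mu+\partial_zG^j_h\,\zeta$ is negative on $\mathcal A$ for some $R>0$. Put $h_s=h+s(h'-h)$, and use $t'=t+sR(\beta-t)$ in (3.6a). For some $c'>0$ and all small $s>0$,

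$$\Lambda_p(h,h_s)\le\max_j\max_{\Sigma_p}(G_h^j+s\nu)\le p-c's.$$

Convexity gives $\max\{Df(h;h_s-h),\Psi(h,h_s)\}\le p-cs$. The quadratic term is $O(s^2)$, so $\Theta_p(h)<0$. The last assertion follows from Lemma 3.3 and Theorem 3.8(a). $\square$

We next give a converse to the estimate of optimal values in Theorem 3.7(a).

**Theorem 4.3.** Under Assumption 4.1, for all $\gamma\in[0,\infty]$, $N\ge2$ and $\varepsilon\ge0$,

$$\operatorname{val}(\varepsilon+C\Delta^{1/2})\le\operatorname{val}_N(\varepsilon)+C\Delta^{1/2}.\tag{4.1}$$

For $\gamma=\infty$, this holds with $\Delta$ in place of $\Delta^{1/2}$ and without Assumption 4.1.

*Proof.* Let $h_N$ be feasible for the discrete problem with tolerance $\varepsilon$, and let $\eta_k=h_N(x_k)$. For $\gamma=\infty$, the stepped beam $\bar h_N$ is admissible, and $\rho_N((a(\eta_k))_k,a(\bar h_N))=0$. The claim follows from Lemma 3.2.

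Let $\gamma<\infty$. A finite sequence with steps at most $\gamma\Delta$ can be rearranged into at most three monotone runs, keeping its end terms and its step bound. Indeed, by symmetry suppose that a minimum precedes a maximum. Form the runs as follows:

* Take the successive record lows from the first term to the minimum.
* Take the successive record highs from the minimum to the maximum.
* Take the record highs from the last term backwards to the maximum, and reverse their order.

Successive records differ by at most $\gamma\Delta$. Insert all unused terms into the middle run in increasing order. This creates no larger step.

Apply this rearrangement on consecutive blocks of $\lceil\sqrt N\rceil$ cells, the last possibly shorter, and let $h\in H_{ad}$ interpolate the result. Then $\operatorname{Var}h\le C\Delta^{-1/2}$, and every term has stayed in its own block, which has length at most $C\Delta^{1/2}$. For Lipschitz $F$, the rearrangement and the rectangle rule each contribute $O(\Delta^{1/2})$ to

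$$\rho_N\big((F(x_k,\eta_k))_k,\ F(\cdot,h(\cdot))\big).$$

Take $F$ as in the proof of Theorem 3.7. By Lemma 3.2, the state and cost of $h$ differ from the discrete state and cost of $h_N$ by at most $C\Delta^{1/2}$.

Finally, $h(x)$ is at least the smallest $\eta_k$ in the block containing $x$. The function $(\phi^j/r^j-1)_+$ is locally Lipschitz and nonincreasing in $t$. Its value at $(h(x),z(h,x),x)$ is therefore at most $\varepsilon+C\Delta^{1/2}$. $\square$

For $\gamma=\infty$, discrete solutions need not have strong accumulation points. For minimum weight design we recover compactness by using the variable $w=h^{-3}$, as in Sprekels and Tiba (1999). We do not require the constraints to be convex in $w$.

**Theorem 4.4.** Suppose that Assumption 4.1 holds, $\gamma=\infty$, $K=0$, $\phi^0(t,z,x)=t$, and $C_0\Delta\le\varepsilon_N\to0$. Every sequence $h_N\in Z_N$ has a subsequence on which $\bar h_N^{-3}\rightharpoonup h^{-3}$ for some $h\in Z$. On this subsequence:

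(a) If the $h_N$ are global minimizers, then $h$ is a global minimizer and $h_N\to h$.

(b) If $\theta_N(h_N)\to0$, then $\theta(h)=0$. If in addition $\Psi(h,h')<0$ for some $h'\in H_{ad}$, then $h_N\to h$.

*Proof.* Extract a subsequence with $w_N=\bar h_N^{-3}\rightharpoonup w$, and put $h=w^{-1/3}$. Since $K=0$, (3.1) involves only $u_2$. By Lemma 3.2, the discrete states converge uniformly at the nodes to $z(h,\cdot)$.

For each $\delta>0$, we thus eventually have $G_h(x,w_N(x)^{-1/3})\le\delta$ a.e. By monotonicity, this condition defines a closed convex set of functions with values in $[\beta^{-3},\alpha^{-3}]$. It passes to the weak limit, so $h\in Z$.

Strong convexity of $w^{-1/3}$ on this interval gives, for some $c>0$,

$$f_N(h_N)\ge f(h)+c\|w_N-w\|_2^2+o(1).\tag{4.2}$$

Hence $h_N\to h$ whenever $\limsup f_N(h_N)\le f(h)$. For global minimizers, Theorem 3.7 gives $f_N(h_N)\le\operatorname{val}(0)+C_0\Delta$. This proves (a).

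For (b), if $\Psi(h,h')\ge0$ for all $h'$, then $\theta(h)=0$ by definition. Otherwise choose $h'$ with $\Psi(h,h')<0$, and put $h_s=h+s(h'-h)$. In the rest of the proof, constants may depend on $h$ and $h'$. By (3.5), $\psi(h_s)\le-cs$ for some $c>0$ and all small $s>0$. Define

$$d(t,\tau)=\tfrac13t^4(t^{-3}-\tau^{-3}),\qquad\zeta_s=Dz[a(h);a(h_s)-a(h)].$$

We have $d(t,\tau)=(t/\xi)^4(\tau-t)$ for some $\xi$ between $t$ and $\tau$, so $d(t,\tau)\le\tau-t$. Also, $\zeta_s=z(h_s,\cdot)-z(h,\cdot)+o(s)=O(s)$ uniformly.

We claim that, for small $s$, the conditions $G_h^j(x,t)=0$ and $G^j_{h_s}(x,\tau)\le-cs$ imply

$$\partial_tG_h^j(x,t)\,d(t,\tau)+\partial_zG_h^j(x,t)\,\zeta_s(x)<0.\tag{4.3}$$

If $\phi^j$ is independent of $t$, this follows from Taylor's formula. Otherwise $\partial_tG_h^j\le-c_1<0$ on the compact set $\{G_h^j\ge0\}$. If $\tau\le t$, then $c_1(t-\tau)\le G_h^j(x,\tau)\le Cs$. For a sufficiently large $R$, independent of $s$, it follows that $\tau\ge t-Rs$, and that the first term of (4.3) dominates when $\tau>t+Rs$. When $|\tau-t|\le Rs$, Taylor's formula shows that the left side of (4.3) is $G^j_{h_s}(x,\tau)+o(s)<0$, uniformly. This proves the claim.

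Suppose now that $f_N(h_N)\ge f(h)+2c_2$ along a further subsequence, with $c_2>0$. Fix $s$ so small that the claim holds and $f(h_s)\le f(h)+c_2$. Let $\tau_k$ be the nodal values given by Theorem 3.7(a) for $h_s$. Define $d_N\in H_N$ by $d_N(x_k)=d(h_N(x_k),\tau_k)$. Since $d(t,\tau)\le\tau-t$,

$$Df_N(h_N;d_N)\le-c_2+o(1).$$

The direction $d_N$ induces the variation $\tau_k^{-3}-h_N(x_k)^{-3}$ of the inverse cube. By (3.8b), $Dz_N(h_N;d_N)_k=\zeta_s(x_k)+o(1)$, uniformly in $k$.

There is consequently a $c_3>0$ such that, for large $N$,

$$G^j_{N,k}(h_N)\ge-c_3\quad\Longrightarrow\quad DG^j_{N,k}(h_N;d_N)\le-c_3.$$

Otherwise, feasibility of $h_N$ and (3.15a) would give a limit of points $(j,x_k,h_N(x_k),\tau_k)$ that contradicts (4.3).

All these derivatives are bounded. For small $\lambda>0$, independent of $N$, we therefore have $h_N+\lambda d_N\in H_{ad,N}$ and $\Psi_N(h_N,h_N+\lambda d_N)\le-\lambda c_3$. Thus

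$$\limsup\theta_N(h_N)\le C\lambda^2-\lambda\min\{c_2,c_3\}<0,$$

a contradiction. By (4.2), $h_N\to h$, and Theorem 4.2 gives $\theta(h)=0$. $\square$

## 5 EXAMPLES

In all three examples, $L=1$ and $r^j\equiv1$.

**Example 5.1: the order of the relaxation is sharp.** Take any $\gamma$, $K=0$ and $m(x)=x$. Let $\hat V$ be the shear force of a constant design, and let $\phi^{1,2}=1\pm(V-\hat V(x))$. The constant design is feasible, and $\hat V(0)-\hat V(1)=1/2$. For every discrete design, the corresponding difference is $\Delta\sum_{k=1}^Nx_k=(1+\Delta)/2$. Hence $Z_N$ is empty whenever $\varepsilon_N<\Delta/4$.

**Example 5.2: the uniform exponent in (4.1) is sharp.** Take $K=1$, $m\equiv2$, $J=[1,3]$, $\phi^0=1-(t-2)^2$ and $\phi^{1,2}=1\pm V$. If $\gamma\ge2/\Delta$, the nodal values $1,3,1,3,\dots$ are admissible. They have zero cost and a discrete shear force of size $O(\Delta)$. Thus $\operatorname{val}_N(C\Delta)=0$ for a suitable $C$.

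A design feasible for $\mathbf P(\varepsilon)$ satisfies $|\int_B(h-2)|\le2\varepsilon$ on every interval $B$, since $dV/dx=h-2$. Let $\gamma=2/\Delta$ and $\Delta\le\varepsilon\le1/4$. Each interval of length $4\varepsilon$ contains a point where $|h-2|\le1/2$, and hence a subinterval of length $\Delta/8$ on which $\phi^0\ge7/16$. Therefore $\operatorname{val}(\varepsilon)\ge c\Delta/\varepsilon$ for an absolute $c>0$. It follows that $\Delta^{1/2}$ in (4.1) cannot be replaced by $o(\Delta^{1/2})$ uniformly in $\gamma$.

For $\gamma=\infty$, the only feasible design is $h\equiv2$, so $\operatorname{val}(0)=1$, while $\operatorname{val}_N(C\Delta)=0$. Convergence of optimal values therefore needs hypotheses beyond Assumption 4.1, such as those of Theorem 4.4.

**Example 5.3: the classical function cannot replace $\theta^*$.** Take $\gamma=\infty$, $K=0$, $m\equiv1$ and $J=[1,4]$. Let $\hat h\equiv2$, with shear force $\hat V$. Choose $\chi\in C^1(J)$ equal to $-1$ on $[1,5/2]$ and to $0$ on $[3,4]$. Put

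$$\phi^0=V-\hat V(x),\qquad\phi^1=1+\chi(t)-\phi^0.$$

The difference $V-\hat V$ is constant along the beam, in both the continuous and the discrete model. The constraints are thus

$$\chi(h(x))\le f(h)\ \text{ in }\mathbf P,\qquad\chi(h(x_k))\le f_N(h)+\varepsilon_N\ \text{ in }\mathbf P_N.$$

We have $f(\hat h)=0$ and $\psi(\hat h)=-1$. Differentiating (3.1b) gives

$$Df(\hat h;d)=-\tfrac3{16}\int_0^1(A^{-1}e)_1\,M\,d.$$

The weight $(A^{-1}e)_1M$ is a nonzero polynomial. Hence $Df(\hat h;d)>0$ for some polynomial $d$, and the direction $-d$ shows that $\theta(\hat h)<0$.

Let $h_{N,s}$ have nodal values $2+sd(x_k)$ for $k<N$, and $4$ at $x_N$. For each small $|s|>0$, $f_N(h_{N,s})$ converges to $f(\hat h+sd)$, which has the sign of $s$. By the intermediate value theorem, for large $N$ there are $s_N\to0$ with $f_N(h_{N,s_N})=-\varepsilon_N$.

These designs are feasible. Every nearby feasible design has $\chi(h(x_N))=0$, and hence cost at least $-\varepsilon_N$. They are therefore local minimizers of $\mathbf P_N$, and they converge to $\hat h$. By Theorem 3.8, $\theta^*(\hat h)=0>\theta(\hat h)$. Moreover, every optimality function for $\mathbf P_N$ vanishes at these designs, so no other choice of discrete optimality functions would give consistency with $\theta$.
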